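# Complex Stepsizes Give Unlimited One-Shot Speedup in Noisy Zeroth Order Optimization of Analytic Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a strongly convex function of $n$ variables that has a bounded holomorphic extension to a fixed complex neighbourhood of the unit ball. Each of $M$ workers makes $K$ noisy function evaluations, and the workers communicate only once, at the end. We show that if complex points may be queried and the noise has exponential tails, then $K\ge Cn^2\log(2n)$ suffices for a mean squared error of order $n^2/(MK)$, for every $M$. This order is optimal even for $MK$ sequential evaluations. The main tool is a stochastic gradient method with random complex stepsizes. In expectation, and up to an exponentially small error, holomorphic functions cannot distinguish its iterate from the noise-free gradient flow. Two lower bounds for Gaussian noise complete the result. The budget $n^2\log n$ is optimal up to a constant factor. Moreover, with real queries no fixed budget yields the rate $1/M$, even if noisy gradients are supplied: as $M\to\infty$, a factor of order at least $(\log M)^{n/2}$ is lost.

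## 1 Introduction

Let $\mathbb B^n$ be the closed unit ball of $\mathbb R^n$ and let $f$ be strongly convex. We study the problem

$$\underset{x\in\mathbb B^n}{\text{minimize}}\quad f(x) \tag{1.1}$$

when the only source of information is a noisy simulator of $f$. The minimizer is denoted by $x^\star$.

Noise makes (1.1) expensive. Even for quadratic functions, $N$ evaluations leave a mean squared error of order $n^2/N$ [Sha13]. It is therefore natural to distribute the evaluations over $M$ workers, and the simplest arrangement lets every worker run on its own and report once. Such methods are called *one-shot*. Ideally, $M$ isolated workers with $K$ evaluations each would be as accurate as one worker with $MK$ evaluations.

The obstacle is bias. On a non-quadratic objective, the fluctuations of a stochastic method shift the mean of its iterates. All workers share this shift, so averaging does not remove it, and beyond some point additional workers are useless.

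Jongeneel, Yue and Kuhn [JYK21] proposed to evaluate analytic objectives at complex points in order to avoid numerical cancellation, and they listed the multi-batch setting among their open directions. Their rates have the same order as those of methods with real queries. This leaves open whether complex queries achieve anything that real queries cannot, in particular when gradients are available.

We show that they do. Moving the stepsize and the iterates into the complex domain removes the bias up to an exponentially small term, and a final correction makes that term harmless for any number of workers.

**Notation** For $z\in\mathbb C^n$ we write $\|z\|$ for the Euclidean norm, $\Re(z)$ for the real part, $\bar z$ for the conjugate, $z^{\mathsf T}$ for the transpose and $z^*=\bar z^{\mathsf T}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For $a>0$ put

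$$\Omega_a:=\{z\in\mathbb C^n:\operatorname{dist}(z,\mathbb B^n)<a\},\qquad \|h\|_a:=\sup_{z\in\Omega_a}|h(z)|.$$

The set $\Omega_a$ is open and convex. The gradient of a holomorphic function is its vector of complex partial derivatives. We write $u\sim\mathbb S_{\mathbb C}$ if $u$ is uniform on the unit sphere of $\mathbb C^n$. The letters $c,C$ stand for positive constants whose values may differ between occurrences. They depend only on the parameters $\tau,B,\bar\delta$ below, and never on $n$, $M$ or $K$.

### 1.1 Related work

Differentiation through complex evaluations goes back to [LM67; ST98]. It was brought into randomized zeroth order optimization in [JYK21], and noisy evaluations were treated in [Jon21]. In both works the iterates and stepsizes are real. For real queries and finite smoothness, sequential rates are studied in [PT90; Sha13; APT20], and oracle calls together with rounds in [Log+26].

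One-shot averaging works well for least squares, where the recursion is linear [Jai+18]. For general smooth losses, averaging $M$ empirical minimizers based on $K$ samples each gives a mean squared error $O(1/(MK)+1/K^2)$, and a subsampling correction improves the last term to $1/K^3$ [ZDW13]. The corresponding bias of stochastic gradient descent is analyzed in [DDB20; GYM22], and [DDB20] cancels its leading term by extrapolation. Randomized multilevel estimators remove bias more thoroughly [BG15; Asi+21], but they do so through occasional very long runs, which a hard budget per worker excludes. The one-shot estimator of [SSG21] is consistent as $M\to\infty$, at a rate whose exponent deteriorates with the dimension. Lower bounds for smooth convex functions under limited communication appear in [Woo+21]. We know of no earlier method that attains the sequential rate for all $M$, with a fixed number of oracle calls per worker, on an infinite-dimensional class of objectives.

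Several of our ingredients have precedents. Imaginary noise cancels Gaussian noise inside analytic functions in [Ste89]; see [CK26] for recent work on debiasing smooth functionals. Complex time steps raise the order of deterministic integrators [Cas+09]. Complex random walks with vanishing moments represent solutions of higher order heat equations [BM15]. Poisson clocks are used to analyze gradient methods in [Eve+21]. Subtracting a fitted surrogate before averaging is a standard Monte Carlo device [OGC17]. One of our hard instances is a randomly embedded version of the chain in [Nes03, Section 2.1.2]. To our knowledge, the stepsize law of Section 3 and its use to reproduce a gradient flow are new.

### 1.2 Parallel considerations

We work under two assumptions.

**Assumption 1.1 (Objective).** *Fix $\tau,B>0$ and $\bar\delta\in(0,1]$, and put $\Omega:=\Omega_{\bar\delta}$. The function $f$ is holomorphic on $\Omega$ with $|f|\le B$. On $\Omega\cap\mathbb R^n$ it is real and satisfies $\nabla^2f\succeq\tau I_n$. There is a real $x^\star$ with $\|x^\star\|\le\frac12$ and $\nabla f(x^\star)=0$.*

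We denote this class by $\mathcal F_n$. Compared with [JYK21], we use a Euclidean neighbourhood in place of a product of strips, and we bound the extension so that all constants are uniform over the class.

**Assumption 1.2 (Noisy complex oracle).** *A query $z\in\Omega$ returns $Y=f(z)+\xi$. The noise $\xi\in\mathbb C$ is drawn afresh at every call, from an unknown law that may depend on $z$, with $\mathbb E\xi=0$ and $\mathbb Ee^{|\xi|}\le5$.*

The *Gaussian oracle*, in which the real and imaginary parts of $\xi$ are independent standard normal variables, satisfies Assumption 1.2.

In a one-shot algorithm, each query of a worker is a measurable function of its index, a shared random seed and its own earlier answers. After every worker has made at most $K$ queries, a server receives all queries and answers and outputs $\hat x\in\mathbb R^n$. Message size and computation are not restricted, and $\tau,B,\bar\delta$ are known. For the Gaussian oracle define

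$$\mathcal R_{\mathbb C}(n,M,K):=\inf_{\text{one-shot algorithms}}\ \sup_{f\in\mathcal F_n}\mathbb E\|\hat x-x^\star\|^2 .$$

Define $\mathcal R_{\mathbb R}$ in the same way with queries restricted to $\Omega\cap\mathbb R^n$. Define $\mathcal R_{\mathbb R}^\nabla$ for real queries that also return $\nabla f(x)$ plus independent $\mathcal N(0,I_n)$ noise.

To see where the bias comes from, apply a test function $h$ to one stochastic gradient step in one dimension. With stepsize $\mu w$, where $w$ is random and independent of the gradient estimate $g$,

$$\mathbb E\,h(x-\mu wg)=h(x)-\mu\,\mathbb E[w]\,\mathbb E[g]\,h'(x)+\tfrac12\mu^2\,\mathbb E[w^2]\,\mathbb E[g^2]\,h''(x)-\cdots. \tag{1.2}$$

The first order term describes the gradient flow. The later terms depend on the noise. A real $w$ with mean one has $\mathbb E[w^2]\ge1$, but a complex $w$ can have mean one while all its higher moments vanish.

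**Contribution** Under Assumptions 1.1 and 1.2 we prove the following. The lower bounds concern the Gaussian oracle and classes with $\tau\le\frac12$ and $B\ge3$.

1. *Unlimited speedup.* If $K\ge Cn^2\log(2n)$, a one-shot algorithm achieves $\mathbb E\|\hat x-x^\star\|^2\le Cn^2/(MK)$ for every $M\ge1$ (Theorem 4.3). No sequential algorithm with $MK$ complex queries does better by more than a constant factor (Proposition 5.1).

2. *The budget is optimal.* If $n$ is large, $K\le cn^2\log n$ and $M\ge n^6$, then $\mathcal R_{\mathbb C}\ge cn^3/(MK)$ (Theorem 5.2).

3. *Complex queries are necessary.* For fixed $n$ and $K$, both $M\mathcal R_{\mathbb R}$ and $M\mathcal R^\nabla_{\mathbb R}$ grow at least like $(\log M)^{n/2}$. If $K$ is of order $n^2\log(2n)$ and $M\ge n^3$, then
$$\mathcal R_{\mathbb R}\ge c\,\frac{n^2}{MK}\min\Big\{e^{n/2},\,M^{c/\sqrt{\log(2n)}}\Big\}$$
(Theorem 5.3 and Corollary 5.4).

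In particular, with the budget in item 1 and sufficiently many workers, noisy complex function values outperform noisy real gradients by an arbitrarily large factor. These are statements about oracle complexity. The separation is large only when $M$ is large, and we have not optimized the dependence on $\tau,B,\bar\delta$.

**Structure** Section 2 collects tools from complex analysis. Section 3 introduces the complex stepsize and relates it to the gradient flow. Section 4 gives the one-shot algorithms and Section 5 the lower bounds. The Appendix contains two standard statistical lemmas.

## 2 Preliminaries

### 2.1 Notions from complex analysis

We use Cauchy's estimates in their dimension-free form. If $h$ is holomorphic and $|h|\le1$ on the open ball of radius $a$ around $z$, then its $j$th derivative at $z$, as a multilinear form, has norm at most $(j/a)^j$. This follows by restricting $h$ to $z+\sum_{l\le j}t_lv_l$ with unit vectors $v_l$ and $|t_l|<a/j$.

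The next lemma shows that one evaluation gives an unbiased estimate of the gradient at every point of a small ball. The point may thus be chosen after the evaluation has been made.

**Lemma 2.1 (Single-point gradient formula).** *Let $h$ be holomorphic near the closed ball of radius $r$ around $z$. For $\|\Delta\|\le r/(2n)$ define*

$$\kappa(u,\Delta):=\frac nr\Big(1-\frac{u^*\Delta}{r}\Big)^{-n-1}\bar u .$$

*Then $\|\kappa(u,\Delta)\|\le4n/r$ for unit vectors $u$, and*

$$\nabla h(z+\Delta)=\mathbb E_{u\sim\mathbb S_{\mathbb C}}\big[h(z+ru)\,\kappa(u,\Delta)\big]. \tag{2.1}$$

*Proof.* The Cauchy formula for the ball [Rud80, Section 3.2] reads

$$h(z+\Delta)=\mathbb E\big[h(z+ru)(1-u^*\Delta/r)^{-n}\big],\qquad \|\Delta\|<r.$$

Differentiation in $\Delta$ gives (2.1). The bound follows from $(1-\frac1{2n})^{-n-1}\le(1-\frac1{2n})^{-2n}\le4$. □

We also need the Bergman kernel $\mathsf B$ of the bounded domain $\Omega$ [Kra00, Section 1.4]. It is holomorphic in its first argument, and every square-integrable holomorphic $h$ satisfies

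$$h(z)=\int_\Omega\mathsf B(z,\zeta)h(\zeta)\,d\zeta .$$

Let $V_r$ be the volume of a ball of radius $r$ in $\mathbb C^n$. If the ball of radius $r$ around $z$ lies in $\Omega$, the mean value property gives

$$|h(z)|^2\le\frac1{V_r}\int_{\|\zeta-z\|<r}|h(\zeta)|^2d\zeta,\qquad \int_\Omega|\mathsf B(z,\zeta)|^2d\zeta\le\frac1{V_r}. \tag{2.2}$$

The second inequality follows from the first, because its left side is the squared norm of evaluation at $z$.

### 2.2 The gradient flow in the complex domain

**Lemma 2.2 (Monotonicity near the real ball).** *There is $r\in(0,\bar\delta/6]$, depending only on $\tau,B,\bar\delta$, such that every $f\in\mathcal F_n$ satisfies*

$$\Re\big((z-z')^*(\nabla f(z)-\nabla f(z'))\big)\ge\frac\tau2\|z-z'\|^2\qquad\forall z,z'\in\Omega_{2r}. \tag{2.3}$$

*Proof.* The third derivative of $f$ has norm at most $C$ on $\Omega_{\bar\delta/2}$. Let $z\in\Omega_{2r}$ and let $x$ be its nearest point in $\mathbb B^n$. For small $r$ we have $\|\nabla^2f(z)-\nabla^2f(x)\|\le2Cr\le\tau/2$. Hence $\Re(v^*\nabla^2f(z)v)\ge\frac\tau2\|v\|^2$ for all $v\in\mathbb C^n$. Integrate along the segment from $z'$ to $z$. □

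We fix this $r$ from now on. Let $x(t)$ solve $\dot x=-\nabla f(x)$ with $x(0)=0$. This trajectory is real, and strong convexity gives

$$\|x(t)-x^\star\|\le\tfrac12e^{-\tau t}. \tag{2.4}$$

In particular $x(t)\in\mathbb B^n$.

Let $\Phi_s$ be the flow of $\dot z=-\nabla f(z)$ in $\Omega$, and put

$$U_t:=\{z\in\mathbb C^n:\|z-x(t)\|<2r\}\subseteq\Omega_{2r}.$$

By (2.3), $\|\Phi_s(z)-x(t+s)\|$ is nonincreasing in $s$ for $z\in U_t$. Thus $\Phi_s$ is defined on $U_t$ for all $s\ge0$ and maps it into $U_{t+s}$. As the flow of a holomorphic vector field, $\Phi_s(z)$ is holomorphic in $z$ and jointly smooth.

## 3 An imaginary stepsize

Let $\nu$ be the law of

$$w=2e^{i\phi},\qquad\text{where $\phi$ has density }\frac{1+\cos\phi}{2\pi}\text{ on }[-\pi,\pi].$$

Then $\mathbb Ew=1$ and $\mathbb Ew^j=0$ for all $j\ge2$. With this stepsize, the expansion (1.2) ends after its first order term.

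**Lemma 3.1 (Exact linearization).** *Let $z,p\in\mathbb C^n$ and let $h$ be holomorphic near the disc $\{z+\omega p:|\omega|\le2\}$. Then*

$$\mathbb E_{w\sim\nu}\,h(z+wp)=h(z)+\nabla h(z)^{\mathsf T}p .$$

*Proof.* The Taylor series of $\omega\mapsto h(z+\omega p)$ converges uniformly on $|\omega|\le2$. Integrate it term by term. □

The right side is affine in $p$, so for a random direction only its mean matters. We take steps at the times of a Poisson process, which also eliminates the error of time discretization.

---

**Algorithm 1** Zeroth order descent with complex stepsizes

**Input:** budget $K$ and horizon $\ell\ge1$. Set

$$T=\frac\ell\tau,\qquad q=\frac K{n\ell},\qquad A=\frac{\tau r^2q}{32},\qquad\lambda(t)=\frac{\tau K}8\Big(\frac1\ell+e^{-\tau(T-t)/2}\Big).$$

1. Draw the points $t_1<\dots<t_N$ of a Poisson process on $[0,T]$ with intensity $\lambda$. If $N>K$, return $0$.
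2. Set $z_0=0$. For $k=1,\dots,N$:
   - draw $u_k\sim\mathbb S_{\mathbb C}$ and $w_k\sim\nu$ independently;
   - query $z_{k-1}+ru_k$ and call the answer $Y_k$;
   - set $g_k=\frac nrY_k\mathbf 1\{|Y_k|\le A\}\,\bar u_k$;
   - set $z_k=z_{k-1}-w_kg_k/\lambda(t_k)$;
   - if $z_k\notin\Omega_r$, return $0$.
3. Return $z_N$.

---

The algorithm makes at most $K$ queries, all in $\Omega_{2r}$, and its output lies in $\Omega_r$.

**Theorem 3.2 (The output reproduces the gradient flow).** *There are constants $c_0,C_0$ with the following property. Let Assumptions 1.1 and 1.2 hold and suppose that $q\ge C_0(n+\log K)$. Then the output $Z$ of Algorithm 1 satisfies*

$$\big|\mathbb E\,h(Z)-h(x(T))\big|\le e^{-c_0q}\,\|h\|_{2r} \tag{3.1}$$

*for every bounded holomorphic $h$ on $\Omega_{2r}$, and*

$$\mathbb E\|Z-x(T)\|^2\le\frac{Cn^2}K . \tag{3.2}$$

*Proof.* Note that $\ell\le K$. For large $C_0$, any fixed polynomial in $n$ and $K$ can therefore be absorbed into a factor $e^{-cq}$ by halving $c$. We do so without further comment.

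*Step 1: the stopped process.* Ignore the test $N>K$ for now, and let $Z_t$ be the current iterate at time $t$. Put

$$D_t:=Z_t-x(t),\qquad\vartheta:=\inf\{t\in[0,T]:\|D_t\|\ge r\},$$

with $\inf\emptyset=\infty$. Before $\vartheta$ the iterate stays in $\Omega_r$. Write $\mu=1/\lambda(t)$ and let $g$ be the estimate formed at a point $z\in\Omega_r$. The choices of $\lambda$ and $A$ give

$$\mu n\le\frac8{\tau q},\qquad\mu\|g\|\le\frac r4. \tag{3.3}$$

Every jump thus has length at most $r/2$, and $\|D_t\|\le3r/2$ up to and including time $\vartheta$.

We have $\mathbb E[e^{|Y|}\mid u]\le5e^B$ and $|Y|\mathbf 1\{|Y|>A\}\le e^{|Y|-A/2}$. Lemma 2.1 with $\Delta=0$ therefore yields

$$\|\mathbb Eg-\nabla f(z)\|\le\beta:=Cne^{-A/2}\le e^{-cq},\qquad\mathbb E\|g\|^2\le Cn^2. \tag{3.4}$$

For a function $F$ that is continuously differentiable near the compact set $\{(t,z):0\le t\le T,\ \|z-x(t)\|\le3r/2\}$, define

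$$\mathcal AF(t,z):=\partial_tF(t,z)+\lambda(t)\,\mathbb E\big[F(t,z-\mu wg)-F(t,z)\big].$$

The jump intensity is bounded, so Dynkin's formula applies:

$$\mathbb EF(T\wedge\vartheta,Z_{T\wedge\vartheta})=F(0,0)+\mathbb E\int_0^{T\wedge\vartheta}\mathcal AF(t,Z_t)\,dt. \tag{3.5}$$

In what follows, $\mathcal A$ is evaluated at points where $D:=z-x(t)$ has norm below $r$.

*Step 2: the second moment.* A jump changes $\|D\|^2$ by

$$X:=-2\mu\,\Re(wD^*g)+4\mu^2\|g\|^2 .$$

Between jumps, $\dot D=\nabla f(x(t))$. Using $\mathbb Ew=1$, (2.3) and (3.4), we get

$$\mathcal A\|D\|^2=2\Re\big(D^*\nabla f(x(t))\big)+\frac{\mathbb EX}\mu\le-\tau\|D\|^2+2r\beta+C\mu n^2. \tag{3.6}$$

Apply (3.5) to $e^{\tau t}\|D\|^2$ and use $\mu\le8e^{\tau(T-t)/2}/(\tau K)$. This gives

$$\mathbb E\big[\|D_T\|^2\mathbf 1\{\vartheta>T\}\big]\le\int_0^Te^{-\tau(T-t)}\Big(2r\beta+\frac{Cn^2}{\lambda(t)}\Big)dt\le C\beta+\frac{Cn^2}K. \tag{3.7}$$

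*Step 3: the probability of stopping.* Let $\gamma=\epsilon q$ for a small constant $\epsilon>0$. By (3.3), $|X|\le5\mu r\|g\|\le5\mu n|Y|$. Hence $|\gamma X|\le|Y|/2$ if $\epsilon\le\tau/80$. Moreover,

$$X^2\le C\mu^2n^2|Y|^2|D^*\bar u|^2+C\mu^4n^4|Y|^4,\qquad\mathbb E|D^*\bar u|^2=\frac{\|D\|^2}n.$$

Conditioning on $u$, we obtain

$$\mathbb E\big[X^2e^{|\gamma X|}\big]\le C\big(\mu^2n\|D\|^2+\mu^4n^4\big).$$

Since $e^y-1\le y+y^2e^{|y|}$, it follows from (3.6) that

$$\mathcal Ae^{\gamma\|D\|^2}\le\gamma e^{\gamma\|D\|^2}\Big(-\tau\|D\|^2+2r\beta+C\mu n^2+C\gamma\mu n\big(\|D\|^2+\mu^2n^3\big)\Big).$$

By (3.3) we may fix $\epsilon$ so that $C\gamma\mu n\le\tau/2$. Also, $\mu n\le\mu n^2\le8/(\tau C_0)$. For large $C_0$ the expression in the large parentheses is therefore at most $-\frac\tau2\|D\|^2+\frac\tau8r^2$. It is nonpositive unless $\|D\|^2<r^2/4$, so

$$\mathcal Ae^{\gamma\|D\|^2}\le\frac{\tau\gamma r^2}8e^{\gamma r^2/4}\le\tau e^{\gamma r^2/2}.$$

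Now (3.5) gives $\mathbb P(\vartheta\le T)\,e^{\gamma r^2}\le1+\ell e^{\gamma r^2/2}$.

The Poisson variable $N$ has mean at most $3K/8$, so $\mathbb P(N>K)\le e^{-K}\mathbb Ee^N\le e^{-K/3}$. Altogether, the event $\mathcal E:=\{\vartheta\le T\}\cup\{N>K\}$ satisfies

$$\mathbb P(\mathcal E)\le e^{-cq}. \tag{3.8}$$

Outside $\mathcal E$ the output is $Z_T$, and $\|Z-x(T)\|\le3$ always. As $e^{-cq}\le1/K$ for large $C_0$, the bounds (3.7) and (3.8) prove (3.2).

*Step 4: holomorphic test functions.* Let $\|h\|_{2r}\le1$ and put

$$F(t,z):=h(\Phi_{T-t}(z)),\qquad z\in U_t.$$

By Section 2.2, $F$ is holomorphic in $z$ and bounded by one. It is constant along the flow, so $\partial_tF=\nabla f^{\mathsf T}\nabla_zF$.

By (3.3), the disc $\{z-\omega\mu g:|\omega|\le2\}$ lies in $U_t$. We apply Lemma 3.1 conditionally on $g$ and find the exact identity

$$\mathcal AF(t,z)=\big(\nabla f(z)-\mathbb Eg\big)^{\mathsf T}\nabla_zF(t,z).$$

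Cauchy's estimate gives $\|\nabla_zF\|\le1/r$, whence $|\mathcal AF|\le\beta/r$.

Finally, $F(0,0)=h(x(T))$, and $F(T\wedge\vartheta,Z_{T\wedge\vartheta})=h(Z)$ outside $\mathcal E$. Thus (3.5) yields

$$|\mathbb Eh(Z)-h(x(T))|\le\frac{T\beta}r+2\mathbb P(\mathcal E)\le e^{-c_0q}.\qquad\square$$

The smoothing radius $r$ is a constant and is never sent to zero. Smoothing, discretization and noise enter (3.1) only through the rare events on which an answer is discarded or the process is stopped.

## 4 One-shot strongly convex optimization

### 4.1 Averaging

Theorem 3.2 already allows a very large number of workers, each of which sends a single vector.

**Corollary 4.1 (Plain averaging).** *Let Assumptions 1.1 and 1.2 hold, and put $\ell=\log(3MK)$. Suppose that $K\ge Cn\ell(n+\ell)$ for a sufficiently large constant $C$. If $Z_1,\dots,Z_M$ are independent outputs of Algorithm 1 with budget $K$ and horizon $\ell$, then*

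$$\mathbb E\Big\|\frac1M\sum_{j=1}^M\Re(Z_j)-x^\star\Big\|^2\le\frac{Cn^2}{MK}.$$

*Proof.* We have $q\ge C(n+\ell)$, so Theorem 3.2 applies and $e^{-c_0q}\le1/(MK)$. Taking $h(z)=v^{\mathsf T}z$ with $\|v\|=1$ in (3.1) gives

$$\|\mathbb EZ_1-x(T)\|\le2e^{-c_0q}. \tag{4.1}$$

Together with (2.4), this bounds the bias by $3/(MK)$. By (3.2), the variance is at most $Cn^2/(MK)$. □

### 4.2 Arbitrarily many workers

For fixed $K$, two errors remain as $M\to\infty$. The flow has not quite reached $x^\star$, and the right side of (3.1) is not zero.

The server handles the first error with Lemma 2.1, which lets it continue the optimization on stored evaluations. It handles the second by subtracting a crude surrogate of $f$. The error of the surrogate carries a constant that is exponential in $n$, but (3.1) multiplies this error by an even smaller factor.

**Lemma 4.2 (A crude surrogate).** *Let Assumptions 1.1 and 1.2 hold. Let $Y_1,\dots,Y_N$ be the answers at independent uniform points $\zeta_1,\dots,\zeta_N$ of $\Omega$, and put*

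$$\tilde f(z):=\frac{\operatorname{vol}(\Omega)}N\sum_{l=1}^NY_l\,\mathsf B(z,\zeta_l).$$

*Let $\hat f:=\tilde f$ if $\|\tilde f\|_{4r}\le2B$, and $\hat f:=0$ otherwise. Then $\hat f$ is holomorphic, $\|\hat f\|_{4r}\le2B$, and*

$$\mathbb E\|f-\hat f\|_{4r}^2\le\frac CN\Big(\frac2r\Big)^{4n}.$$

*Proof.* The reproducing property gives $\mathbb E\tilde f=f$. Since $\Omega$ lies in a ball of radius two, $\operatorname{vol}(\Omega)/V_r\le(2/r)^{2n}$. For $z\in\Omega_{5r}$, the second inequality in (2.2) gives

$$\mathbb E|\tilde f(z)-f(z)|^2\le\frac CN\Big(\frac2r\Big)^{2n}.$$

The first inequality in (2.2) gives $\|\tilde f-f\|_{4r}^2\le V_r^{-1}\int_{\Omega_{5r}}|\tilde f-f|^2$. This proves the bound for $\tilde f$. If $\|\tilde f\|_{4r}>2B$, then $\|\tilde f-f\|_{4r}>B\ge\|f\|_{4r}$, so replacing $\tilde f$ by zero reduces the error. □

---

**Algorithm 2** One-shot optimization with complex queries

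Set $J=\lfloor K/4\rfloor$.

**Worker $j=1,\dots,M$:**

1. Run Algorithm 1 twice independently, with budget $J$ and horizon $\log J$. Call the outputs $Z_j$ and $Z'_j$.
2. For $l=1,\dots,J$, draw $u_{jl}\sim\mathbb S_{\mathbb C}$ and query $Z_j+ru_{jl}$. Call the answer $Y_{jl}$.
3. Query $J$ independent uniform points of $\Omega$.

**Server:**

1. Build $\hat f$ as in Lemma 4.2 from the $MJ$ uniform queries. Set $\hat m=\frac1M\sum_j\Re(Z'_j)$.
2. For real $\Delta$ with $\|\Delta\|\le1/J$ define
$$G_j(\Delta):=\Re\Big(\nabla\hat f(\hat m+\Delta)+\frac1J\sum_{l=1}^J\big(Y_{jl}-\hat f(Z_j+ru_{jl})\big)\kappa(u_{jl},\Delta)\Big).$$
3. Let $\Pi$ be the projection onto $J^{-1}\mathbb B^n$. Set $\Delta_0=0$ and
$$\Delta_j=\Pi\Big(\Delta_{j-1}-\frac2{\tau(j+1)}G_j(\Delta_{j-1})\Big),\qquad j=1,\dots,M.$$
4. Return $\hat x=\hat m+\Delta_M$.

---

The server makes no queries.

**Theorem 4.3 (Convergence rate of Algorithm 2).** *There are constants $C_1,C_2$, depending only on $\tau,B,\bar\delta$, with the following property. Let Assumptions 1.1 and 1.2 hold and let $K\ge C_1n^2\log(2n)$. Then, for every $M\ge1$, the output of Algorithm 2 satisfies*

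$$\mathbb E\|\hat x-x^\star\|^2\le\frac{C_2n^2}{MK},\qquad\mathbb E\big[f(\hat x)-f(x^\star)\big]\le\frac{C_2n^2}{MK}.$$

*Proof.* Here $q=J/(n\log J)$. By taking $C_1$ large, we make both $q/n=J/(n^2\log J)$ and $q/\log J=J/(n\log^2J)$ exceed any given constant, uniformly in $n$. Hence Theorem 3.2 applies, and with $\varepsilon:=e^{-c_0q}$ we may assume that

$$\varepsilon\le\frac1{4J},\qquad\varepsilon^2\Big(\frac2r\Big)^{4n}\le1,\qquad\frac1J\le\frac r{2n}. \tag{4.2}$$

*Step 1: the target of the server.* Let $m:=\mathbb E\Re(Z_1)\in\Omega_r\cap\mathbb R^n$ and $\Delta^\circ:=x^\star-m$. As in (4.1), $\|m-x(T)\|\le2\varepsilon$. By (2.4), $\|x(T)-x^\star\|\le1/(2J)$. Thus $\|\Delta^\circ\|\le1/J$. From (3.2) we also get

$$\mathbb E\|Z_1-m\|^2\le\frac{Cn^2}J,\qquad\mathbb E\|\hat m-m\|^2\le\frac{Cn^2}{MJ}. \tag{4.3}$$

Put $\psi:=f-\hat f$ and $\eta:=\|\hat m-m\|+\varepsilon\|\psi\|_{4r}$. Lemma 4.2, (4.2) and (4.3) give

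$$\mathbb E\eta^2\le\frac{Cn^2}{MJ}. \tag{4.4}$$

Write $\mathbb E'$ for expectation conditional on $(\hat f,\hat m)$. The blocks $(Z_j,(u_{jl},Y_{jl})_l)$ are independent of each other and of $(\hat f,\hat m)$. On $\Omega_{3r}$, the Hessians of $f$ and $\hat f$ have norm at most $C$, and the gradient and Hessian of $\psi$ have norm at most $C\|\psi\|_{4r}\le C$.

*Step 2: the moments of $G_j$.* Fix $\Delta\in J^{-1}\mathbb B^n$. By Lemma 2.1,

$$\mathbb E'[G_j(\Delta)\mid Z_j]=\Re\big(\nabla\hat f(\hat m+\Delta)+\nabla\psi(Z_j+\Delta)\big). \tag{4.5}$$

Apply (3.1) to $h(z)=v^{\mathsf T}\nabla\psi(z+\Delta)$ for unit vectors $v$, and use $\|m-x(T)\|\le2\varepsilon$. This gives

$$\|\mathbb E'\nabla\psi(Z_j+\Delta)-\nabla\psi(m+\Delta)\|\le C\varepsilon\|\psi\|_{4r}.$$

Since $\hat f+\psi=f$ and $\nabla f(m+\Delta)$ is real, we conclude that

$$\|\mathbb E'G_j(\Delta)-\nabla f(m+\Delta)\|\le C\eta. \tag{4.6}$$

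Given $Z_j$, the $J$ summands of $G_j$ are independent with second moments at most $Cn^2$. The right side of (4.5) differs from $\nabla f(m+\Delta)$ by at most $C\|\hat m-m\|+C\|Z_j-m\|$. Also, $\|\nabla f(m+\Delta)\|\le C\|\Delta-\Delta^\circ\|\le C/J$. With (4.3), these facts yield

$$\mathbb E'\|G_j(\Delta)\|^2\le C\Big(\frac{n^2}J+\eta^2\Big). \tag{4.7}$$

*Step 3: the recursion.* Let $s_j:=\mathbb E'\|\Delta_j-\Delta^\circ\|^2$ and $\mu_j:=2/(\tau(j+1))$. Conditionally on $(\hat f,\hat m)$, the point $\Delta_{j-1}$ is independent of block $j$. Strong convexity gives

$$(\Delta-\Delta^\circ)^{\mathsf T}\nabla f(m+\Delta)\ge\tau\|\Delta-\Delta^\circ\|^2.$$

The projection is nonexpansive and fixes $\Delta^\circ$. Hence (4.6) and (4.7) imply

$$\begin{aligned}s_j&\le(1-2\tau\mu_j)s_{j-1}+C\mu_j\eta\sqrt{s_{j-1}}+C\mu_j^2\Big(\frac{n^2}J+\eta^2\Big)\\&\le\frac{j-1}{j+1}s_{j-1}+\frac{C\eta^2}{j+1}+\frac{Cn^2}{(j+1)^2J}.\end{aligned}$$

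Multiply by $j(j+1)$ and sum over $j=1,\dots,M$ to obtain

$$s_M\le C\eta^2+\frac{Cn^2}{MJ}.$$

Since $\hat x-x^\star=(\hat m-m)+(\Delta_M-\Delta^\circ)$, the first claim follows from (4.3) and (4.4). The second follows because $\hat x\in\Omega_{2r}\cap\mathbb R^n$, where the Hessian of $f$ is bounded. □

**Remark 4.4 (Computation).** The surrogate serves only to bound $\varepsilon\|\psi\|_{4r}$ in (4.4). If $MJ\le\varepsilon^{-2}$, which holds when $MK\le\exp(cK/(n\log K))$, the proof works with $\hat f=0$. The uniform queries and the Bergman kernel are then unnecessary, and Algorithm 2 needs $O(n)$ arithmetic operations per function evaluation.

## 5 Lower bounds

Throughout this section the oracle is Gaussian, $\tau\le\frac12$, $B\ge3$ and $\bar\delta\in(0,1]$. Constants are universal unless a subscript indicates otherwise. All queries have norm below two, and we may assume that every worker makes exactly $K$ of them.

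### 5.1 Sequential algorithms

We first check that the bound of [Sha13] persists for complex queries. A single worker can simulate any one-shot algorithm, so $\mathcal R_{\mathbb C}(n,M,K)\ge\mathcal R_{\mathbb C}(n,1,MK)$.

**Proposition 5.1 (Sequential rate).** *If $N\ge n^2$, then $\mathcal R_{\mathbb C}(n,1,N)\ge n^2/(64N)$.*

*Proof.* Let $\alpha^2=n/(16N)$. For $\theta\in\{\pm1\}^n$, the function $f_\theta(z)=\frac12z^{\mathsf T}z-\alpha\theta^{\mathsf T}z$ belongs to $\mathcal F_n$ and has minimizer $\alpha\theta$. By Lemma A.2(i), a query $z$ contributes $2\alpha^2|z_i|^2$ to the divergence caused by flipping $\theta_i$. The average of these divergences over $i$ is at most $8\alpha^2N/n=\frac12$. Apply Lemma A.1. □

### 5.2 The budget per worker

The next construction hides a chain of about $\log n$ directions. A worker needs about $n^2$ queries to advance by one link. With a smaller budget than $n^2\log n$, its queries remain almost orthogonal to the last direction, although the minimizer has a much larger component along it.

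**Theorem 5.2 (The budget $n^2\log n$ is necessary).** *For every integer $p\ge2$ there are $c_p>0$ and $n_p$ such that, if $n\ge n_p$, $K\le c_pn^2\log n$ and $M\ge n^p$, then*

$$\mathcal R_{\mathbb C}(n,M,K)\ge\frac{c_p\,n^{p/2}}{MK}.$$

*Proof.* Let $k:=\lfloor\log n/(8\log16)\rfloor$, so that $16^{-k}\ge n^{-1/8}$. Let $v_1,\dots,v_k$ be independent $\mathcal N(0,I_n/n)$ vectors. Put $a_j(z):=v_j^{\mathsf T}z$ for $1\le j\le k$, together with $a_0:=1$ and $a_{k+1}:=0$. Define

$$f_0(z):=\frac12z^{\mathsf T}z-\frac1{16}\sum_{j=1}^ka_{j-1}(z)a_j(z),\qquad f_1:=f_0+\alpha\,a_k^p,\qquad\alpha^2:=\frac{n^{3p/4}}{2MK}.$$

*Step 1: propagation along the chain.* Fix a worker and run it on $f_0$. Let $z_1,\dots,z_K$ be its queries, and set

$$H_j(t):=\big(\mathbb E|a_j(z_t)|^{2p}\big)^{1/p},$$

where the expectation includes $v_1,\dots,v_k$. Thus $H_0=1$ and $H_{k+1}=0$.

Fix $j\in\{1,\dots,k\}$ and condition on the seed and on all $v_i$ with $i\ne j$. After subtracting known terms, the real and imaginary parts of answer $t$ equal $R_tv_j$ plus standard Gaussian noise. The real $2\times n$ matrix $R_t$ is determined by the past, and

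$$\|R_t\|_F\le|a_{j-1}(z_t)+a_{j+1}(z_t)|.$$

By Lemma A.2(ii), the posterior of $v_j$ after $t$ answers is Gaussian with covariance at most $I_n/n$. Its mean $m_t$ is a martingale with $m_0=0$. The increments are conditionally centred Gaussian, with covariance of trace at most $\|R_t\|_F^2/n^2$.

We use two moment inequalities. A centred Gaussian vector $W$ satisfies $(\mathbb E\|W\|^{2p})^{1/p}\le(2p-1)\mathbb E\|W\|^2$. Burkholder's inequality for martingales in a Hilbert space [Bur88], followed by Minkowski's inequality, gives

$$\big(\mathbb E\|m_t\|^{2p}\big)^{1/p}\le(2p-1)^2\sum_{s\le t}\big(\mathbb E\|m_s-m_{s-1}\|^{2p}\big)^{1/p}.$$

Now write $a_j(z_t)=z_t^{\mathsf T}m_{t-1}+z_t^{\mathsf T}(v_j-m_{t-1})$. The first term has modulus at most $2\|m_{t-1}\|$. The second is conditionally centred Gaussian with second moment at most $4/n$. Therefore

$$H_j(t)\le\frac{C_p}n+\frac{C_p}{n^2}\sum_{s<t}\big(H_{j-1}(s)+H_{j+1}(s)\big). \tag{5.1}$$

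Let $\omega:=e^{45}$, so that $\omega^{-k}\le1/n$ for large $n$. The numbers $h_j:=C_p/n+\omega^{-j}$ satisfy $h_0\ge1$ and $h_{j-1}+h_{j+1}\le2\omega h_j$. Induction on $t$ in (5.1) gives

$$H_j(t)\le h_j\Big(1+\frac{2C_p\omega}{n^2}\Big)^{t-1}.$$

If $2C_p\omega c_p\le\frac18$ and $n$ is large, we obtain

$$H_k(t)\le(C_p+1)n^{-7/8}\le n^{-3/4}\qquad\forall t\le K. \tag{5.2}$$

*Step 2: fixing the directions.* Let $P_0,P_1$ be the laws of the seed and all answers under $f_0,f_1$, for given $v_1,\dots,v_k$. By Lemma A.2(i) and (5.2), applied to every worker,

$$\mathbb E\,\mathrm{KL}(P_0\|P_1)\le\tfrac12\alpha^2MKn^{-3p/4}=\tfrac14 .$$

Let $V:=(v_1,\dots,v_k)$ and $\Gamma:=V^{\mathsf T}V$. As $\mathbb E\|\Gamma-I_k\|_F^2=k(k+1)/n$, the event $\|\Gamma-I_k\|\le n^{-1/3}$ has probability at least $\frac12$ for large $n$. We can therefore fix $V$ in this event with $\mathrm{KL}(P_0\|P_1)\le\frac12$.

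*Step 3: separating the minimizers.* Let $Q$ be the adjacency matrix of the path on $k$ vertices, so that $\|Q\|\le2$. Then

$$\nabla f_0(z)=z-\tfrac1{16}VQV^{\mathsf T}z-\tfrac1{16}v_1.$$

Since $M\ge n^p$, we have $\alpha^2\le n^{-p/4}$. For large $n$, both $f_0$ and $f_1$ are thus bounded by three on $\{\|z\|\le2\}$. Their Hessians on $2\mathbb B^n$ lie between $\frac12I_n$ and $\frac32I_n$, and their gradients at zero have norm below $\frac1{10}$. On the real sphere of radius $\frac12$ they exceed their value at zero, so each has a stationary point inside that sphere. Hence $f_0,f_1\in\mathcal F_n$. Call their minimizers $x_0^\star,x_1^\star$.

Solving $\nabla f_0=0$ gives

$$a_k(x^\star_0)=\tfrac1{16}e_k^{\mathsf T}\Gamma\big(I_k-\tfrac1{16}Q\Gamma\big)^{-1}e_1.$$

For $\Gamma=I_k$, the Neumann series has nonnegative terms, and this quantity is at least $16^{-k}$. Passing to the actual $\Gamma$ changes it by $O(n^{-1/3})$. Consequently $a_k(x_0^\star)\ge\frac12n^{-1/8}$, and

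$$\tfrac32\|x_1^\star-x_0^\star\|\ge\|\nabla f_1(x_0^\star)\|=\alpha p\,a_k(x_0^\star)^{p-1}\|v_k\|\ge2^{-p}\alpha\,n^{-p/8}.$$

Project the output onto the line through the two minimizers and apply Lemma A.1 with $d=1$. For one of the two functions the mean squared error is at least $\|x_1^\star-x_0^\star\|^2/16$. This proves the claim after decreasing $c_p$. □

### 5.3 Real queries

An isolated worker rarely places a query very close to the minimizer. An analytic perturbation can be concentrated, on $\mathbb R^n$, in the region that the workers miss.

**Theorem 5.3 (Real queries do not give unlimited speedup).** *Let $(\mathcal R,\iota)$ be either $(\mathcal R_{\mathbb R},1)$ or $(\mathcal R^\nabla_{\mathbb R},n)$, and put $\rho:=(1+\iota K/n^2)^{-1/2}$. There is a universal constant $c>0$ such that, for all $K\ge1$, all $M\ge n^3$ and all integers $1\le k\le\min\{n,(\log M)/64\}$,*

$$\mathcal R(n,M,K)\ge\frac{c\,n^2}{\iota MK}\Big(\frac{c\,\rho\log M}k\Big)^{k/2}. \tag{5.3}$$

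*Proof.* For a small universal constant $c_1>0$ put

$$b:=\frac{\log M}{64k}\ge1,\qquad\Lambda:=\Big(\frac{b\rho}{27}\Big)^{k/2},\qquad\alpha^2:=\frac{c_1n\Lambda}{\iota k^2MK}.$$

Since $\Lambda\le e^{bk/2}=M^{1/128}$ and $M\ge n^3$,

$$Kk^2n\alpha^2M^{1/4}\le c_1. \tag{5.4}$$

*Step 1: the instances.* Let $S(t):=\sin(t)/t$. As $S$ is even and entire, the map

$$\Psi(\zeta):=S\big(b\sqrt{\zeta^{\mathsf T}\zeta}\big)^{k+1}\zeta$$

is entire on $\mathbb C^n$. For $y\in\mathbb R^n$ and $\theta\in\{\pm1\}^n\cup\{0\}$, define

$$f_{y,\theta}(z):=\tfrac12z^{\mathsf T}z-y^{\mathsf T}z+\alpha\,\theta^{\mathsf T}\Psi(z-y).$$

Suppose that $\|y\|\le\frac14$. Since $|S(t)|\le e^{|t|}$, the last term is bounded on $\{\|z\|\le3\}$ by

$$4\alpha\sqrt n\,e^{8bk}=4\alpha\sqrt n\,M^{1/8}\le4\sqrt{c_1}.$$

For small $c_1$, Cauchy's estimates bound its value, gradient and Hessian by $\frac1{10}$ on $\{\|z\|\le2\}$. Its gradient at $y$ is $\alpha\theta$.

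The map $x\mapsto x-\nabla f_{y,\theta}(x)$ is then a contraction of $y+\frac1{10}\mathbb B^n$. It follows that $f_{y,\theta}\in\mathcal F_n$, and that its minimizer satisfies $\|x^\star-y+\alpha\theta\|\le\frac1{10}\|x^\star-y\|$. Hence

$$\|x^\star-y+\alpha\theta\|\le\tfrac19\alpha\sqrt n. \tag{5.5}$$

*Step 2: the signal in one answer.* For real $\zeta$ let

$$\varphi(\zeta):=S(b\|\zeta\|)^{2k}\le\min\{1,(b\|\zeta\|)^{-2k}\}.$$

For real $t$ we have $|tS(t)|\le1$ and $|tS'(t)|\le2$. Therefore $\|\Psi\|^2\le\varphi$, and the Jacobian of $\Psi$ has squared operator norm at most $(2k+3)^2\varphi\le25k^2\varphi$.

At a real query $x$, the mean answer under $\theta$ differs from that under $\theta=0$ by $\alpha L\theta$. The matrix $L$ consists of the row $\Psi(x-y)^{\mathsf T}$ and, for the gradient oracle, of the transposed Jacobian as well. For every $y\in\mathbb R^n$,

$$\|L\|^2\le26k^2,\qquad\|L\|_F^2\le26k^2\iota\,\varphi(x-y). \tag{5.6}$$

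*Step 3: one worker misses the centre.* Let $y\sim\mathcal N(0,I_n/(256n))$, and let $x$ be any one of the $K$ queries of a fixed worker. Write $\mathbb P_\theta$ and $\mathbb E_\theta$ for the joint law of $y$, the seed and this worker's answers.

Under $\theta=0$, the answers are linear Gaussian observations of $y$. By Lemma A.2(ii), the posterior of $y$ just before the query $x$ is Gaussian. Its precision matrix has trace at most

$$256n^2+5\iota K\le256n^2/\rho^2.$$

By the inequality of arithmetic and geometric means, the posterior density is at most $(256n/(2\pi\rho^2))^{n/2}$. Since $\operatorname{vol}(\mathbb B^n)\le(2\pi e/n)^{n/2}$ and $k\le n$,

$$\mathbb P_0(\|x-y\|\le a)\le\min\{1,27a/\rho\}^n\le(27a/\rho)^k\qquad\forall a>0.$$

It follows that

$$\mathbb E_0\,\varphi(x-y)\le\int_0^1\mathbb P_0\Big(\|x-y\|\le\frac{s^{-1/(2k)}}b\Big)ds\le\frac2{\Lambda^2}.$$

We transfer this bound to $\theta\in\{\pm1\}^n$. By Lemma A.2(i), (5.6) and (5.4),

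$$\mathbb E_0\Big(\frac{d\mathbb P_\theta}{d\mathbb P_0}\Big)^2\le\exp(26Kk^2n\alpha^2)\le e.$$

The Cauchy–Schwarz inequality and $\varphi^2\le\varphi$ now give

$$\mathbb E_\theta\,\varphi(x-y)\le3/\Lambda. \tag{5.7}$$

*Step 4: all workers together.* Let $P_{y,\theta}$ be the law of the seed and all $MK$ answers, and let $\theta^{(i)}$ be $\theta$ with coordinate $i$ flipped. Let $\mathcal I(y)$ be the average of $\mathrm{KL}(P_{y,\theta}\|P_{y,\theta^{(i)}})$ over $\theta\in\{\pm1\}^n$ and $i\le n$.

One query contributes $2\alpha^2\|L\|_F^2$ to the sum of these divergences over $i$. By (5.6) and (5.7),

$$\mathbb E\,\mathcal I(y)\le\frac{156\,\alpha^2k^2\iota MK}{n\Lambda}=156c_1\le\frac14 .$$

Markov's inequality gives $\mathbb P(\|y\|\le\frac14)\ge\frac{15}{16}$. We can thus fix $y$ with $\|y\|\le\frac14$ and $\mathcal I(y)\le\frac12$.

Lemma A.1, applied to the estimator $y-\hat x$, shows that $\mathbb E\|\hat x-y+\alpha\theta\|^2$ is at least $n\alpha^2/4$ on average over $\theta$. With (5.5) and the triangle inequality in $L^2$, we conclude that

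$$\mathcal R\ge\Big(\frac12-\frac19\Big)^2n\alpha^2.$$

Substituting $\alpha$ and using $k^2\le16^{k/2}$ proves (5.3). □

**Corollary 5.4 (Size of the separation).**

*(i) For fixed $n$ and $K$, and $\mathcal R\in\{\mathcal R_{\mathbb R},\mathcal R_{\mathbb R}^\nabla\}$,*

$$\liminf_{M\to\infty}\frac{M\,\mathcal R(n,M,K)}{(\log M)^{n/2}}>0.$$

*(ii) For $M\ge n^3$ and $\rho=(1+K/n^2)^{-1/2}$,*

$$\mathcal R_{\mathbb R}(n,M,K)\ge\frac{c\,n^2}{MK}\min\{e^{n/2},M^{c\rho}\}.$$

*Proof.* For (i), take $k=n$ in (5.3).

For (ii), we may assume that the constant in (5.3) is at most $1/64$. Take $k=\min\{n,\lfloor c\rho(\log M)/e\rfloor\}$. If $k\ge1$, the last factor of (5.3) is at least $e^{k/2}$. If $k=0$, then $M^{c\rho}\le e^e$, and Proposition 5.1 applies. In both cases the claim follows after decreasing $c$. □

With real noisy gradients, sequential projected stochastic gradient descent attains the error $O(n/(MK))$ on $\mathcal F_n$. For that oracle, the loss in Corollary 5.4(i) is therefore caused by the lack of communication. Theorem 4.3 shows that complex function values incur no such loss once $K\ge C_1n^2\log(2n)$.

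## 6 Future work

Algorithm 2 sends all stored evaluations to the server, whereas Corollary 4.1 needs one vector per worker. We do not know how short the messages can be when $M$ is unrestricted. The optimal dependence on $\tau$, $B$, $\bar\delta$ and the noise level is also open, as is the case without strong convexity.

Our analysis assumes exact arithmetic, and we have not tested the algorithms numerically. Finally, Lemma 3.1 uses neither convexity nor the form of the gradient estimate. This suggests trying the same stepsize in other stochastic approximation schemes with analytic mean dynamics.

## A Appendix

The first lemma is a form of Assouad's lemma; see [Tsy09, Chapter 2].

**Lemma A.1.** *Let $P_\theta$, $\theta\in\{\pm1\}^d$, be probability laws, and let $\theta^{(i)}$ be $\theta$ with coordinate $i$ flipped. Suppose that the average of $\mathrm{KL}(P_\theta\|P_{\theta^{(i)}})$ over $\theta$ and $i$ is at most $\frac12$. Then, for every $\alpha>0$ and every estimator $\hat a$,*

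$$2^{-d}\sum_\theta\mathbb E_\theta\|\hat a-\alpha\theta\|^2\ge\frac{d\alpha^2}4.$$

*Proof.* A wrong sign in coordinate $i$ costs at least $\alpha^2$. Averaged over the pair $\theta,\theta^{(i)}$, a wrong sign has probability at least $\frac12(1-\mathrm{TV}(P_\theta,P_{\theta^{(i)}}))$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\frac12$. □

**Lemma A.2 (Adaptive Gaussian observations).** *Consider $N$ queries $z_t$, each determined by an independent seed and the earlier answers.*

*(i) Suppose that under $P_j$, $j\in\{0,1\}$, answer $t$ is a real vector $\chi_j(z_t)$ plus fresh standard Gaussian noise. Then*

$$\mathrm{KL}(P_0\|P_1)=\frac12\sum_t\mathbb E_0\|\chi_0(z_t)-\chi_1(z_t)\|^2,\qquad\mathbb E_0\Big(\frac{dP_1}{dP_0}\Big)^2\le\exp\Big(N\sup_z\|\chi_0(z)-\chi_1(z)\|^2\Big).$$

*(ii) Suppose that $v\sim\mathcal N(0,\sigma^2I_n)$ and that answer $t$ is $R_tv$ plus fresh standard Gaussian noise, where $R_t$ is determined by the seed and the earlier answers. Then the posterior of $v$ is $\mathcal N(m_t,\Sigma_t)$ with*

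$$\Sigma_t^{-1}=\sigma^{-2}I_n+\sum_{s\le t}R_s^{\mathsf T}R_s.$$

*Given the past, $m_t-m_{t-1}$ is centred Gaussian, with covariance of trace at most $\sigma^4\|R_t\|_F^2$.*

*Proof.* Two standard Gaussian laws whose means differ by $a$ have divergence $\|a\|^2/2$, and their likelihood ratio has second moment $e^{\|a\|^2}$. Conditioning successively on the past proves (i).

In (ii), the likelihood of a fixed transcript is a product of Gaussian factors in $v$, which gives the posterior. The Gaussian conditioning formula shows that the increment of the mean is centred Gaussian with covariance

$$\Sigma_{t-1}R_t^{\mathsf T}(I+R_t\Sigma_{t-1}R_t^{\mathsf T})^{-1}R_t\Sigma_{t-1}.$$

Its trace is at most $\|R_t\Sigma_{t-1}\|_F^2\le\sigma^4\|R_t\|_F^2$. □

## Bibliography

[APT20] A. Akhavan, M. Pontil, and A. B. Tsybakov. "Exploiting higher order smoothness in derivative-free optimization and continuous bandits" (2020). arXiv: 2006.07862.

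[Asi+21] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. "Stochastic bias-reduced gradient methods". *Advances in Neural Information Processing Systems*. 2021.

[BG15] J. H. Blanchet and P. W. Glynn. "Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization". *Winter Simulation Conference*. 2015.

[BM15] S. Bonaccorsi and S. Mazzucchi. "High order heat-type equations and random walks on the complex plane". *Stochastic Processes and their Applications* 125 (2015).

[Bur88] D. L. Burkholder. "Sharp inequalities for martingales and stochastic integrals". *Astérisque* 157–158 (1988).

[Cas+09] F. Castella, P. Chartier, S. Descombes, and G. Vilmart. "Splitting methods with complex times for parabolic equations". *BIT Numerical Mathematics* 49 (2009).

[CK26] W. Chang and A. K. Kuchibhotla. "Sharp debiasing for smooth functional estimation in Banach spaces" (2026). arXiv: 2604.01470.

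[DDB20] A. Dieuleveut, A. Durmus, and F. Bach. "Bridging the gap between constant step size stochastic gradient descent and Markov chains". *Annals of Statistics* 48 (2020).

[Eve+21] M. Even et al. "A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip" (2021). arXiv: 2106.07644.

[GYM22] M. Glasgow, H. Yuan, and T. Ma. "Sharp bounds for federated averaging (local SGD) and continuous perspective". *International Conference on Artificial Intelligence and Statistics*. 2022.

[Jai+18] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. "Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification". *Journal of Machine Learning Research* 18 (2018).

[Jon21] W. Jongeneel. "Imaginary zeroth-order optimization" (2021). arXiv: 2112.07488.

[JYK21] W. Jongeneel, M.-C. Yue, and D. Kuhn. "Small errors in random zeroth order optimization are imaginary" (2021). arXiv: 2103.05478.

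[Kra00] S. G. Krantz. *Function Theory of Several Complex Variables*. AMS Chelsea Publishing, 2000.

[LM67] J. N. Lyness and C. B. Moler. "Numerical differentiation of analytic functions". *SIAM Journal on Numerical Analysis* 4 (1967).

[Log+26] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov. "Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions" (2026). arXiv: 2610.05517.

[Nes03] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Springer, 2003.

[OGC17] C. J. Oates, M. Girolami, and N. Chopin. "Control functionals for Monte Carlo integration". *Journal of the Royal Statistical Society, Series B* 79 (2017).

[PT90] B. T. Polyak and A. B. Tsybakov. "Optimal order of accuracy of search algorithms in stochastic optimization". *Problemy Peredachi Informatsii* 26 (1990).

[Rud80] W. Rudin. *Function Theory in the Unit Ball of $\mathbb C^n$*. Springer, 1980.

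[Sha13] O. Shamir. "On the complexity of bandit and derivative-free stochastic convex optimization". *Conference on Learning Theory*. 2013.

[SSG21] S. Salehkaleybar, A. Sharifnassab, and S. J. Golestani. "One-shot federated learning: theoretical limits and algorithms to achieve them". *Journal of Machine Learning Research* 22 (2021).

[ST98] W. Squire and G. Trapp. "Using complex variables to estimate derivatives of real functions". *SIAM Review* 40 (1998).

[Ste89] L. A. Stefanski. "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models". *Communications in Statistics – Theory and Methods* 18 (1989).

[Tsy09] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[Woo+21] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. "The min-max complexity of distributed stochastic convex optimization with intermittent communication". *Conference on Learning Theory*. 2021.

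[ZDW13] Y. Zhang, J. C. Duchi, and M. J. Wainwright. "Communication-efficient algorithms for statistical optimization". *Journal of Machine Learning Research* 14 (2013).
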